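# On Spurious Local Minima in Over-Parameterized Givens Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many nearest-neighbour Givens gates a variational circuit on $n$ modes needs in order to have no spurious local minima for any loss. The minimum is exactly $(n^3-n)/6$, which is $(n+1)/3$ times the number needed for universality. In the standard brickwork circuit with $U(2)$ gates, such minima occur below $\lfloor n^2/4\rfloor$ layers and never above; with real rotations they are gone after $O(n^3)$ layers.

## 1. Introduction

Experiments suggest that variational quantum circuits lose their spurious local minima once they have enough parameters (Kiani et al., 2020; Matos et al., 2023). The usual explanation is a rank count: when the number of parameters is comparable to the dimension of the underlying group, the Jacobian reaches its maximal rank (Larocca et al., 2023). But this concerns typical parameters, and spurious minima sit at the exceptional ones where the rank drops. General landscape theorems therefore assume *local surjectivity*, meaning full rank at every point (Rabitz et al., 2004; Wiedmann et al., 2025; Ge et al., 2026). Wiedmann et al. leave open whether adding rotation gates can ever achieve it. This leaves a basic question unanswered:

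*Does over-parameterization remove all spurious local minima from a standard circuit, with no assumption on its Jacobian? If so, how many gates does it take?*

We answer it for circuits of nearest-neighbour Givens gates. These include programmable interferometers (Clements et al., 2016), circuits for Slater determinants (Kivlichan et al., 2018), and the Ising variational ansatz on an open chain with independent angles. We find the exact minimal number of gates over all layouts, for both real and complex gates. For the complex brickwork layout we find the critical depth to within one layer. For the real brickwork layout our bounds do not match: the critical depth lies between about $n^2/4$ and $n^3/6$. We also show that the rank count, although wrong by a factor of order $n$ in the worst case, is right for almost every number-conserving quadratic Hamiltonian.

Our method comes from the analysis of wide neural networks by Nguyen (2019). There, a layer with more neurons than training samples has linearly dependent features. This lets one move to a full-rank point without changing the output, and at such a point every change of the output can be realized. We show that in suitable coordinates, the gates between modes $k$ and $k+1$ form such a layer, with $k(n-k)$ playing the role of the sample size. Nguyen's paths may be long, so they do not exclude non-strict local minima. Our main task is to reach full rank by an arbitrarily short move. One combinatorial proof is deferred to the appendix.

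## 2. Background

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $K_n$ be $SO(n)$ or $U(n)$ respectively. We write $\mathbb F^i$ for the span of the first $i$ standard basis vectors of $\mathbb F^n$. Throughout,
$$n\ge3,\qquad N=\tbinom n2,\qquad Q=\lfloor n^2/4\rfloor .$$

A *gate on bond $k$* is an element of $K_2$ acting on coordinates $k,k+1$. A *layout* is a sequence of bonds $k_1,\dots,k_M$. Its parameters are $\theta=(G_1,\dots,G_M)\in K_2^M$, with $G_t$ on bond $k_t$. We put $U_t=G_1\cdots G_t$ and $U(\theta)=U_M$. The *width* $m_k$ of bond $k$ is the number of gates on it. The *brickwork layout with $L$ layers* has $2L$ rows, where row $h$ has one gate on each bond $k\equiv h \pmod 2$. All its widths equal $L$.

**Definition 2.1.** Given a loss $\varphi:K_n\to\mathbb R$, a local minimum $\theta$ of $\varphi\circ U$ is *spurious* if $U(\theta)$ is not a local minimum of $\varphi$.

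**Definition 2.2.** A point $\theta$ is *regular* if the differential of $U$ at $\theta$ is onto. A layout is *benign* if every $\theta$ is a limit of regular points $\theta'$ with $U(\theta')=U(\theta)$.

**Proposition 2.3.** *For a benign layout, $U$ is open and onto, and no loss has a spurious local minimum.*

**Proof.** Every open neighbourhood of $\theta$ contains a regular point with the same output, so its image is a neighbourhood of $U(\theta)$. This gives openness and the last claim. The image of $U$ is open and compact, and $K_n$ is connected. $\square$

Our main example of a loss is the *$r$-particle energy* of a Hermitian matrix $A\in\mathbb F^{n\times n}$:
$$f_A(V)=\operatorname{tr}(A\Pi_V),\qquad V=U\mathbb F^r,$$
where $\Pi_V$ is the orthogonal projector onto $V$. This is the objective of the variational eigensolver for the fermionic Hamiltonian $\sum A_{ij}a_i^\dagger a_j$, with the first $r$ modes initially occupied. Its minimum $f_A^*$ is the sum of the $r$ smallest eigenvalues of $A$.

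The critical points of $f_A$ on the Grassmannian are the $A$-invariant subspaces. If $A$ is diagonal and $V_Z$ is the graph of $Z\in\mathbb F^{(n-r)\times r}$ over $\mathbb F^r$, then in the Frobenius norm
$$f_A(V_Z)=f_A(V_0)+\sum_{i\le r<j}(A_{jj}-A_{ii})|Z_{ji}|^2+O(\|Z\|^4).\tag{1}$$
Applying (1) in an eigenbasis shows that every local minimum of $f_A$ is global. So a local minimum of the circuit's energy is spurious exactly when its value exceeds $f_A^*$.

A *flag* $F$ is a chain of subspaces $F^0\subset\dots\subset F^n$ with $\dim F^i=i$. A *gallery* is a sequence of flags $F_0,\dots,F_M$ with $F_0^i=\mathbb F^i$, and $F_t^i=F_{t-1}^i$ for $i\ne k_t$. Each step has a projective line of choices. The galleries therefore form a compact connected manifold $\Gamma$, known as a Bott–Samelson variety.

Setting $F_t=U_tF_0$ defines a surjective submersion $K_2^M\to\Gamma$. The derivatives of $U$ in gate $t$, multiplied on the right by $U^{-1}$, are the skew-Hermitian maps supported on the plane $F_t^{k_t+1}\cap(F_t^{k_t-1})^\perp$. Hence regularity depends only on the gallery.

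We use two standard facts (Mumford, 1976; Bochnak et al., 1998).

**Proposition 2.4.**

1. *A subset of $\mathbb C^M$ defined by $N$ polynomial equations has complex dimension at least $M-N$ near each of its points.*
2. *Every non-empty open subset of a real algebraic set contains a point near which that set is a smooth submanifold.*

## 3. Key Result: Large Depth Leads to No Spurious Local Minima

**Theorem 3.1.** *The brickwork layout with $L$ layers is benign in each of the following cases:*

1. *$\mathbb F=\mathbb C$ and $L>Q$;*
2. *$\mathbb F=\mathbb R$ and $L>Q+\binom n3$.*

The conclusion covers every loss and every point of parameter space. It also applies to the circuit on an open chain of $q$ qubits that alternates the gates $e^{i\theta Z_k}$ and $e^{i\theta X_kX_{k+1}}$ with independent angles. By the Jordan–Wigner transformation, this circuit is the lift to $\mathrm{Spin}(2q)$ of the real brickwork with $n=2q$, and lifting through a covering preserves openness.

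The proof uses three lemmas. The first exhibits each bond as a linear layer. Call two flags $F,W$ *opposite* if $F^i\cap W^{n-i}=0$ for all $i$. Let $W_0$ be the flag of the reversed basis $e_n,\dots,e_1$.

**Lemma 3.2.** *Let $g$ be upper unitriangular. The galleries whose flags are all opposite to $gW_0$ form a chart of $\Gamma$, with coordinates $c\in\mathbb F^M$ in which*
$$F_M=gP(c)F_0,\qquad P(c)=\prod_{t=1}^M\big(\mathrm{Id}+c_t\,e_{k_t+1}e_{k_t}^T\big).$$
*These charts cover $\Gamma$, and within a chart $F_M$ determines $P(c)$. For each $k$, in blocks of sizes $k$ and $n-k$,*
$$P(c)=\begin{pmatrix}P'&0\\ \sum_{t:\,k_t=k}c_t\,\phi_t&P''\end{pmatrix},\tag{2}$$
*where $P'$, $P''$ and the features $\phi_t\in\mathbb F^{(n-k)\times k}$ are polynomials in the variables of the other bonds.*

**Proof.** A generic flag is opposite to all flags of a given gallery, and every flag opposite to $F_0$ has the form $gW_0$. So these sets cover $\Gamma$.

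Each flag opposite to $gW_0$ equals $gPF_0$ for a unique lower unitriangular $P$. Two such flags, given by $P$ and $\tilde P$, agree outside level $k$ exactly when $P^{-1}\tilde P$ preserves every $\mathbb F^i$ with $i\ne k$. This means $P^{-1}\tilde P=\mathrm{Id}+c\,e_{k+1}e_k^T$, which gives the coordinates.

Factors on bonds other than $k$ are block diagonal, while $e_{k+1}e_k^T$ lies in the lower left block. Any term of the expanded product with two such off-diagonal factors vanishes, which gives (2). $\square$

Next we describe the non-regular galleries ending at a fixed flag $E$. The *label* $w_t(i)$ of position $i$ at time $t$ is the least $b$ with $F_t^i\cap E^b\not\subset F_t^{i-1}$. Fix a basis $u_1,\dots,u_n$ with $E^b=\operatorname{span}(u_1,\dots,u_b)$. By the Bruhat decomposition, $w_t$ is a permutation, and there is a map $g_t$, upper unitriangular in this basis, with
$$F_t^i=\operatorname{span}\big(g_tu_{w_t(1)},\dots,g_tu_{w_t(i)}\big)\quad\text{for all }i.\tag{3}$$
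The last permutation $w_M$ is the identity. Gate $t$ either keeps or swaps the two labels at positions $k_t,k_t+1$, which we call its *pair*. The gate is *tight* if $w_t(k_t)<w_t(k_t+1)$.

**Lemma 3.3.** *Suppose that every bond carries a gate.*

1. *The galleries ending at $E$ with a given label sequence having $\tau$ tight gates form a semialgebraic set of real dimension at most $(M-\tau)\dim_{\mathbb R}\mathbb F$.*
2. *In a non-regular gallery ending at $E$, some two labels $a<b$ are not the pair of any tight gate.*

**Proof.** *1.* Choose $F_1,F_2,\dots$ in turn. If gate $t$ is tight on bond $k$ with pair $a<b$, then
$$F_t^k=F_{t-1}^{k-1}+(F_{t-1}^{k+1}\cap E^a)$$
is forced. Every other gate leaves at most a projective line of choices.

*2.* Let $\lambda\ne0$ be skew-Hermitian and orthogonal to the image of $dU\cdot U^{-1}$, and put $\lambda_t=U_t^*\lambda U_t$. Then $\lambda_t=G_t^*\lambda_{t-1}G_t$, and the $2\times2$ block on bond $k_t$ vanishes in both $\lambda_{t-1}$ and $\lambda_t$. The diagonal of $\lambda_t$ is therefore independent of $t$. It is zero because every coordinate meets a gate.

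Let $x_t\neq0$ be the strictly upper triangular part of $\lambda_t$. Conjugation by $G_t$ preserves the strictly upper triangular matrices with zero $(k_t,k_t+1)$ entry, and also their adjoints. Thus $x_t=G_t^*x_{t-1}G_t$, and $x=U_tx_tU_t^*$ does not depend on $t$. It satisfies
$$xE^b\subset E^{b-1}\quad\text{for all }b,\qquad xF_t^{k_t+1}\subset F_t^{k_t-1}\quad\text{for all }t.\tag{4}$$

Write $x$ in the basis $(u_b)$, and pick $a<b$ with $x_{ab}\ne0$ and $b-a$ minimal. Suppose that gate $t$ is tight with pair $(a,b)$. By (3) and (4), $(g_t^{-1}xg_t)_{ab}=0$. On the other hand, by minimality,
$$(g_t^{-1}xg_t)_{ab}=\sum_{a\le a'<b'\le b}(g_t^{-1})_{aa'}\,x_{a'b'}\,(g_t)_{b'b}=x_{ab}.$$
This is a contradiction. $\square$

The third lemma says that a missing pair forces many tight gates. It is proved in Appendix A.

**Lemma 3.4.** *Consider the brickwork layout with $L>Q$ layers. If some two labels are not the pair of any tight gate, then at least $L+N-Q$ gates are tight.*

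### 3.1. Proof of Theorem 3.1

Fix $\theta$, let $E=U(\theta)F_0$, and let $X$ be the set of galleries ending at $E$.

*Step 1: Regular galleries are dense in $X$.* Suppose that a non-empty open set $O\subset X$ contains no regular gallery. There are finitely many label sequences, so Lemmas 3.3 and 3.4 give
$$\dim_{\mathbb R}O\le\big(M-N-(L-Q)\big)\dim_{\mathbb R}\mathbb F.\tag{5}$$
We may assume that $O$ lies in a chart of Lemma 3.2. There $X$ is defined by fixing the $N$ entries of $P(c)$ below the diagonal. For $\mathbb F=\mathbb C$, Proposition 2.4 gives $\dim_{\mathbb R}O\ge2(M-N)$, which contradicts (5).

For $\mathbb F=\mathbb R$, take $c\in O$ near which $X$ is a manifold. By (2), moving the variables of bond $k$ along a linear dependence among their features leaves $P$ unchanged. Thus $X$ contains an affine space through $c$, in the variables of bond $k$, of dimension at least $m_k-k(n-k)$. Different bonds use disjoint variables, so the tangent space of $X$ at $c$ has dimension at least
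$$M-\sum_{k=1}^{n-1}k(n-k)=M-N-\tbinom n3 .$$
This contradicts (5) when $L-Q>\binom n3$.

*Step 2: Lifting to the gates.* The map from parameters to galleries is open. By Step 1 there are regular points $\theta'$ arbitrarily close to $\theta$ with $U(\theta')F_0=E$. Then $U(\theta)=U(\theta')\Delta$, where $\Delta$ is diagonal, unitary and close to $\mathrm{Id}$.

For $\mathbb F=\mathbb R$ this forces $\Delta=\mathrm{Id}$. For $\mathbb F=\mathbb C$, absorb the phase $\Delta_{ii}$ into the rightmost gate of $\theta'$ that touches coordinate $i$, for each $i$. This small change multiplies every $U_t$ on the right by a diagonal matrix. It therefore preserves the gallery and its regularity, and it makes the output equal to $U(\theta)$. $\square$

## 4. Small Width of One Bond Leads to Spurious Local Minima

The width $k(n-k)$ that appeared above is also necessary, even for the simplest Hamiltonians.

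**Theorem 4.1.** *Take any real or complex layout, and suppose that $\kappa=m_r/(r(n-r))<1$ for some $r$. Then there is a real diagonal $A$, with entries in $[-1,1]$, whose $r$-particle energy has a local minimum in parameter space of value $f_A^*+1-\kappa$.*

Taking $r=\lfloor n/2\rfloor$ shows that every brickwork with $L<Q$ has a spurious local minimum. So the first statement of Theorem 3.1 is sharp to within one layer. The brickwork is already universal at $L=\lceil n/2\rceil$ (Clements et al., 2016), yet at $L\le Q/2$ it still has a local minimum at least $1/2$ above the ground energy.

### 4.1. Proof of Theorem 4.1

Use the chart of Lemma 3.2 with $g=\mathrm{Id}$, and let $y$ denote the variables off bond $r$. By (2), $F_M^r$ is the graph of a matrix $Z$ in
$$S(y)=\operatorname{span}\{\phi_t(y)P'(y)^{-1}:k_t=r\}.$$
Choose $y^*$ to maximize $\dim S(y)$. The orthogonal projector onto $S(y)$ is then continuous at $y^*$.

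The squared norms of the projections of the $r(n-r)$ matrix units onto $S(y^*)$ sum to $\dim S(y^*)\le m_r$. So one of them is at most $\kappa$, say for the entry $(j,i)$ with $i\le r<j$. For any $\kappa'>\kappa$, it follows that
$$|Z_{ji}|^2\le\kappa'\|Z\|^2\quad\text{for all }Z\in S(y)\text{ and all }y\text{ near }y^*.$$

Put $\delta=(1-\kappa)/2$. Let $A_{ii}=\delta$ and $A_{jj}=-\delta$. Let the other diagonal entries be $-1$ at indices up to $r$, and $+1$ at larger indices. Then $f_A(V_0)=f_A^*+2\delta$, and (1) gives
$$f_A(V_Z)-f_A(V_0)\ge\big[(1-\delta)-(1+\delta)\kappa'\big]\|Z\|^2-O(\|Z\|^4).$$
At $\kappa'=\kappa$ the bracket equals $(1-\kappa)^2/2$, so it is positive for some $\kappa'>\kappa$. Hence the gallery with $y=y^*$ and zero variables on bond $r$ is a local minimum. So is any $\theta$ that maps to it. $\square$

## 5. A Pyramidal Layout Attains the Minimal Number of Gates

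Let the *sweep* $C_m$ be the layout with bonds $m-1,\dots,2,1$. Matrices act on vectors from right to left, so its gate on bond $1$ acts first. Define the *triangle* $T_n$ and the *pyramid* $Y_n$ by
$$T_n=C_2C_3\cdots C_n,\qquad Y_n=T_n\,(1\oplus Y_{n-1}),$$
where $Y_2$ is a single gate. Bond $k$ meets $k$ of the shifted triangles that make up $Y_n$, and each of them places $n-k$ gates on it. So $Y_n$ has $m_k=k(n-k)$ for every $k$.

**Theorem 5.1.** *The pyramid $Y_n$ is benign over both $\mathbb R$ and $\mathbb C$. Consequently, the least number of gates in a layout that has no spurious local minimum for any loss is exactly*
$$\sum_{k=1}^{n-1}k(n-k)=\frac{n^3-n}{6}.$$

The case $n=3$ lets us express complex gates by ordinary angles. The real layout $Y_3=(1,2,1,2)$ alternates rotations about two perpendicular axes. Lifting it to $SU(2)$ shows that
$$e^{i\theta_0}e^{i\theta_1\sigma_z}e^{i\theta_2\sigma_x}e^{i\theta_3\sigma_z}e^{i\theta_4\sigma_x}$$
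is an open map onto $U(2)$. All our statements on local minima for complex gates therefore remain true when each gate is written with these five angles.

**Lemma 5.2.** *Consider the map $\alpha\mapsto T_n(\alpha)e_1$ into the unit sphere of $\mathbb F^n$. Every $\alpha$ is a limit of points with the same image at which this map is a submersion.*

**Proof.** The *front* of a non-zero vector is the index of its last non-zero coordinate. Apply the gates to $e_1$ one at a time. Let $\mathcal T$ be the real span of the current state and its derivatives in the gates applied so far. We need $\mathcal T=\mathbb F^n$ at the end.

First, $\mathcal T\supset\mathbb F^\ell$ after every gate, where $\ell$ is the current front. Indeed, $\mathcal T=\mathbb F^2$ after the first gate. A later gate on a bond other than $\ell$ preserves $\mathbb F^\ell$ and does not raise the front. For a gate on bond $\ell$, its infinitesimal variations give the incoming state an arbitrary velocity in coordinate $\ell+1$. After this gate, $\mathcal T\supset\mathbb F^{\ell+1}$.

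Now let $\ell$ be the final front, and let $m>\ell$. Let $z$ be the state just after the sweep $C_m$. Later sweeps do not touch coordinates $m,\dots,n$, so $z$ has front $k<m$. The gates of $C_m$ on bonds $k+1,\dots,m-1$ thus act only on zeros, and changing them alters no intermediate state. Perturb them so that their lower left entries are non-zero.

Varying the gate of $C_m$ on bond $k$ creates an arbitrary velocity in coordinate $k+1$. The perturbed gates carry a non-zero multiple of it to coordinate $m$, where it stays. So the final $\mathcal T$ contains vectors of $\mathbb F^m$ with arbitrary $m$-th coordinate. Doing this for all $m>\ell$ gives $\mathcal T=\mathbb F^n$. $\square$

### 5.1. Proof of Theorem 5.1

We use induction, starting from $Y_2$, where every point is regular. Write $U=T_n(\alpha)R(\beta)$ with $R=1\oplus Y_{n-1}$. Choose $\alpha'$ close to $\alpha$ as in Lemma 5.2. Then $T_n(\alpha')^{-1}U$ fixes $e_1$ and is close to $R(\beta)$.

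By induction and Proposition 2.3, $R$ is an open map onto the stabilizer of $e_1$. So there is $\beta'$ close to $\beta$ with $T_n(\alpha')R(\beta')=U$. By induction again, we may take $\beta'$ regular for $R$.

At $(\alpha',\beta')$, the derivatives in $\beta$ span the tangent space of the coset of the stabilizer. The derivatives in $\alpha$ project onto the tangent space of the sphere. Hence this point is regular, and $Y_n$ is benign. The matching lower bound follows by applying Theorem 4.1 to each bond. $\square$

## 6. Extension to Generic Hamiltonians

The matrices in Theorem 4.1 are special, and this cannot be avoided. The hypothesis below is the rank saturation condition of Larocca et al. (2023) for our input state.

**Theorem 6.1.** *Take any real or complex layout for which $\theta\mapsto U(\theta)\mathbb F^r$ has a surjective differential at some point. Then for Lebesgue almost every Hermitian $A$, every local minimum of the $r$-particle energy in parameter space has value $f_A^*$.*

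### 6.1. Proof of Theorem 6.1

The map to galleries is open, so it suffices to treat local minima of $f_A\circ V$ on $\Gamma$, where $V(\gamma)=F_M^r$.

For an index set $I$ of size $r$, consider the chart of the Grassmannian consisting of the spans of the vectors $e_i+\sum_{j\notin I}z_{ji}e_j$, $i\in I$. Split $z=(s,u)$ into its entries with $j<i$ and with $j>i$. The Schubert cells $S_I=\{u=0\}$ partition the Grassmannian. The matrix $b(s)=\mathrm{Id}+\sum s_{ji}e_je_i^T$ is upper triangular, so it acts on $\Gamma$. This action translates $V$ by $(s,0)$.

If $u$ has no entries, these translations show that $V$ is open at every gallery over $S_I$. Local minima there have value $f_A^*$. Assume from now on that $u$ has at least one entry.

*Step 1: A two-sided direction leaving the cell.* Let $V(\gamma)=(0,0)$. We claim that for some $v\ne0$, the image of every neighbourhood of $\gamma$ contains $(0,\varepsilon v)$ for all sufficiently small real $\varepsilon$.

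Let $\gamma$ have coordinates $c^*$ in a chart of Lemma 3.2. Each variable $c_t$ changes $gP(c)$ by a matrix of rank one, so the Plücker coordinates of $V$ are affine in each variable separately. We have $u=h(c)/\omega(c)$, where $\omega$ and the entries of $h$ are such coordinates up to sign, with $h(c^*)=0$ and $\omega(c^*)\neq0$. The map $h$ is not identically zero. Otherwise, by analyticity, these Plücker coordinates would vanish on all of $V(\Gamma)$, which has non-empty interior.

Expand $h$ in the variables $c_t-c_t^*$. Let $J$ be a minimal set of indices whose monomial has a non-zero coefficient $v$. When only the variables in $J$ move,
$$u=\frac{\prod_{t\in J}(c_t-c_t^*)}{\omega(c)}\,v .$$
Fix all but one of these increments at small non-zero values. As the last one varies near zero, the scalar factor takes every sufficiently small value. Applying $b(-s)$ removes the small $s$-component and proves the claim.

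*Step 2: Moving inside the fiber.* Choose a countable dense subset $\{\gamma_m\}$ of $V^{-1}(0,0)$, with directions $v_m$ from Step 1. Let $\gamma$ be a local minimum with $V(\gamma)=(s,0)$. An open set on which $\gamma$ is a minimizer contains some $b(s)\gamma_m$. This gallery has the same energy, so it is also a local minimum.

It follows that the differential of $f_A$ at $(s,0)$ vanishes along $S_I$ and on $(0,v_m)$. The linear map sending $A$ to this differential is onto the cotangent space. So $A$ lies in a subspace of real codimension $\dim_{\mathbb R}S_I+1$, which depends smoothly on $s$. The union of these subspaces over $s\in S_I$ has measure zero, and there are only countably many pairs $(I,m)$. $\square$

## 7. Over-Parameterization Does Not Ensure Local Surjectivity

Benign layouts still have non-regular points, for instance where all gates are the identity. No circuit with periodic angles can avoid such points. The argument is the one Gottlieb (1986) used for robot arms.

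**Proposition 7.1.** *No smooth map from a torus to a compact connected non-abelian Lie group $K$ is a submersion.*

**Proof.** Such a map would be a fiber bundle by Ehresmann's theorem. Composing it with the universal covering of the torus gives a fibration $\mathbb R^M\to K$. Its fiber is a finite-dimensional manifold with the weak homotopy type of the loop space of $K$.

The universal cover of $K$ has the homotopy type of a non-contractible, simply connected finite complex. The loop space of such a complex has non-zero homology in infinitely many degrees (Serre, 1951), a contradiction. $\square$

Take $K=PU(d)$ with $d\ge2$. The proposition then answers the question of Wiedmann et al. (2025) negatively whenever each generator has commensurate eigenvalue differences, as Pauli strings do. We do not treat incommensurate generators. We also note that non-regular points may be degenerate saddles, so our results do not by themselves imply convergence of gradient descent to a global minimum.

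## 8. Related Work

The closest work in its aim is Larocca et al. (2023). They bound the maximal Jacobian rank by the dimension of the Lie algebra, and observe numerically that local minima start to disappear at saturation. Wiedmann et al. (2025) construct locally surjective parameterizations, but these are not products of independent rotation gates. Senge (2026) reports two- and three-qubit circuits with saturated rank and spurious minima. Theorem 4.1 shows that the discrepancy can grow linearly with system size.

Other positive results concern commuting ansätze of exponential size for MaxCut (Lee et al., 2021), random circuit models (You et al., 2022), typical landscapes of matrix product states (Zhang et al., 2026), and blocks appended at the identity (Tsvelikhovskiy, 2026). For the circuits studied here, the benefit of redundant layers was observed by Pai et al. (2019) and Matos et al. (2023). The latter find that convergence speed saturates at a depth quadratic in system size, and ask how to determine the optimal depth. Our complex threshold has the same order, although it concerns local minima rather than speed.

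On the side of methods, the use of dependent features to reach full rank at constant output, and of one block to compensate for another, follows Nguyen (2019). The link between openness and preservation of local minima is studied by Levin et al. (2025). The decomposition of galleries by labels is classical (Deodhar, 1985; Gaussent, 2001). Glazer and Hendel (2021) prove that the $(\dim G)$-fold self-convolution of a dominant morphism to an algebraic group $G$ is flat. Applied to the map $P$ of Lemma 3.2, their theorem would give openness for complex gates at a depth of order $n^3$. It gives neither the sharp depth nor the real case.

**Conclusion.** Removing all spurious local minima from a nearest-neighbour Givens circuit requires $k(n-k)$ gates on every bond $k$, and a pyramidal layout achieves it with exactly that many. The brickwork layout achieves it at polynomial depth, and at depth $\lfloor n^2/4\rfloor+1$ for complex gates. Rank saturation occurs much earlier, and it suffices for almost every, but not every, Hamiltonian of the form considered here.

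**Open problem.** *Is the real brickwork layout benign with $O(n^2)$ layers, and in particular with $\lfloor n^2/4\rfloor+1$ layers?*

## A. Proof of Lemma 3.4

In this appendix $w_h$ is the arrangement of labels after row $h$, for $0\le h\le 2L$. Thus $w_{2L}$ is the identity. Let $\tau$ be the number of tight gates. An *ascent* of $w$ is a bond $k$ with $w(k)<w(k+1)$, and $\operatorname{inv}(w)$ is the number of inversions of $w$.

Any two labels that are ever inverted must later be swapped back by a tight gate. So if $a<b$ is the missing pair, then $a$ always occupies a lower position than $b$. In particular, every $w_h$ has an ascent.

**Case 1: each of $w_1,\dots,w_{2L-1}$ has at least two ascents.** An ascent of $w_h$ is either the output of a gate in row $h$ or the input of a gate in row $h+1$. Exactly $\tau$ gates have an ascent as output. The number of gates with an ascent as input is
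$$\tau+\operatorname{inv}(w_{2L})-\operatorname{inv}(w_0)\le\tau.$$
Thus $2\tau\ge2(2L-1)$. Since $L>Q$ and $2Q\ge N$, we get $\tau\ge L+Q\ge L+N-Q$.

**Case 2: some $w^*=w_h$ has exactly one ascent, at bond $k$.** Let $R_1$ be the set of labels in positions $1,\dots,k$ of $w^*$, and let $R_2$ be the rest. Each set appears in decreasing order, so $a\in R_1$ and $b\in R_2$. Choose $j$ with $a\le j<b$, $j\in R_1$ and $j+1\in R_2$.

Call a label *small* if it is at most $j$, and *large* otherwise. A pair with one label of each kind is *mixed*. Let $p$ be the number of large labels in $R_1$, and let $q$ be the number of small labels in $R_2$. In $w^*$, each of the former is inverted with $j+1$, and each of the latter is inverted with $j$. Hence
$$\operatorname{inv}(w^*)\ge\tbinom k2+\tbinom{n-k}2+p+q\ge N-Q+p+q.\tag{6}$$

Let $d$ be the number of mixed inversions of $w^*$. Each of its other inversions gives a distinct tight gate whose pair is not mixed. By (6), it suffices to prove that
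$$\#\{\text{tight gates with a mixed pair}\}\ge L+d-p-q.\tag{7}$$

*Step 1: Encoding by a Young diagram.* At any time, let $s_1>\dots>s_j$ be the positions of the small labels, and let $l_1<\dots<l_{n-j}$ be the positions of the large labels. The cell $(u,v)$ of a $j\times(n-j)$ rectangle is *filled* if $s_u>l_v$, and *empty* otherwise. Its *rank* is $u+v-1$.

The filled cells are closed downwards in the coordinatewise order. There are $d$ of them in $w^*$ and none at the end. The cell $(j,n-j)$ is never filled, because $a$ stays below $b$.

A cell $(u,v)$ is minimal among the empty cells exactly when $l_v=s_u+1$. In that case, counting the labels up to position $s_u$ gives $s_u=j-u+v$. So a cell of rank $\rho$ can change only in rows $h\equiv j+\rho+1\pmod 2$.

An *event* consists of a row $h$ and a minimal empty cell after that row, whose rank $\rho$ satisfies this congruence. Distinct events give distinct tight gates with mixed pairs.

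*Step 2: Counting active rows.* Let $\rho_h$ be the least rank of an empty cell in $w_h$, and put $\eta_h=h-j-1-\rho_h$. Call row $h\ge1$ *active* if $\eta_h$ is even. In an active row, every empty cell of rank $\rho_h$ gives an event.

Suppose that $\rho_h<\rho_{h-1}$. Then a cell of rank $\rho_h$ was emptied in row $h$, so the row is active. This cell is not $(j,n-j)$, so it has an upper neighbour of rank $\rho_h+1$. That neighbour is empty after row $h$, and by parity it was empty before. Hence $\rho_h=\rho_{h-1}-1$.

It follows that $\eta_h-\eta_{h-1}\le2$, with equality only in active rows. So $\lfloor\eta_h/2\rfloor$ increases by at most one per row, and only in active rows. Since $\rho_{2L}=1\le\rho_0$, we have $\eta_{2L}-\eta_0\ge2L$. There are therefore at least $L$ active rows.

*Step 3: Counting events of each rank.* Fix a rank $\rho$, and define:

- $\alpha_\rho$, the number of active rows with $\rho_h=\rho$;
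- $\nu_\rho$, the number of cells of rank $\rho$ that are filled at some time;
- $\chi_\rho$, equal to $1$ if every cell of rank $\rho$ is filled at some time, and $0$ otherwise.

Each of the $\nu_\rho$ cells gives a *final* event, in the row where it is emptied for the last time.

An active row with $\rho_h=\rho$ also has a non-final event of rank $\rho$, unless every empty cell of rank $\rho$ has just been emptied for the last time. This exception requires $\chi_\rho=1$. It occurs at most once, because those cells stay empty afterwards. So there are at least $\alpha_\rho+\nu_\rho-\chi_\rho$ events of rank $\rho$.

Let $d_\rho$ be the number of filled cells of rank $\rho$ in $w^*$. We always have $\nu_\rho-\chi_\rho\ge d_\rho-1$. If $w^*$ has an empty cell of rank $\rho$, then $\nu_\rho-\chi_\rho\ge d_\rho$.

In $w^*$ we have $s_{q+1}\le k<l_{p+1}$. So the cell $(q+1,p+1)$ and all cells above it are empty, and these cover every rank from $p+q+1$ to $n-1$. Summing over $\rho$, the number of events is at least
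$$\sum_\rho\alpha_\rho+\sum_\rho d_\rho-(p+q)\ge L+d-p-q .$$
This proves (7). $\square$
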